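# The order of the steps in multistep-multiscale bootstrap resampling

Claude

*Autonomous unpublished manuscript*

**RUNNING HEAD: ORDER OF BOOTSTRAP STEPS**

## Summary

The multistep-multiscale bootstrap of Shimodaira (2004a, b) resamples an exponential family several times in succession. Each step has its own sample size and starts from the outcome of the step before. We ask for which steep families the order of these sample sizes is immaterial. They turn out to be the normal families with known covariance, the Wishart families on symmetric cones, and the products of these. Moreover, a family with a density must be of this type as soon as the steps commute for *one* pair of unequal sample sizes, such as 1 and 2. The dimension is arbitrary, and no smoothness, positivity or invariance is assumed of the density. In every other steep family, reversing two steps whose sizes are different multiples of $N$ changes the bootstrap probability of some half-space by at least a constant times $N^{-1}$. The main proof converts commutation into an independence property of Matsumoto–Yor type in which the transformation is unknown.

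## 1. Introduction.

Consider the two running examples of Shimodaira (2004a). Starting from a mean $\eta$, we draw $m$ observations and compute their average $Y^*$. We then draw $n$ observations from the member of the family with mean $Y^*$, and compute their average $Y^{**}$. For normal and for exponential observations, respectively,

$$Y^{**}=\eta+Z_1/\sqrt m+Z_2/\sqrt n,\qquad Y^{**}=\eta\,(\Gamma_m/m)(\Gamma_n/n),$$

where the $Z$'s are independent standard normal vectors and the $\Gamma$'s are independent gamma variables with the indicated shapes. In both examples, interchanging $m$ and $n$ leaves the law of $Y^{**}$ unchanged.

The general formula for multistep bootstrap probabilities, eq. (5.5) of Shimodaira (2004a), does not have this symmetry. It is derived in Shimodaira (2004b) by integrating out one step at a time, and one of its four scale functions, $s_3$, depends on the order of the steps. So the two examples are special, and we would like to know which other families behave like them.

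The Wishart families do, for a known reason. A symmetric cone gives a Gelfand pair, so its invariant kernels commute; see Letac (2000), and Ipsen and Kieburg (2014) for the related commutation of random matrix products. Our subject is the converse, which does not seem to have been considered. Wishart families have been characterized by the form of the variance function (Casalis, 1991) and by invariance under a given group (see Ishi and Kołodziejek, 2016). Here no variance function, group or cone is given.

Two other lines of work are close to the proof. Hildebrand (2014) showed that Hessian potentials with parallel third derivative come from Jordan algebras. We use his result for the final identification. The main task is to obtain his differential equation from a single pair of sample sizes, where no asymptotic expansion is available.

On the way we meet a version of the independence property of Matsumoto and Yor (2001). Letac and Wesołowski (2000) and Kołodziejek (2017) proved converses of that property, with the cone and the inversion map given in advance. Koudou and Vallois (2012) allowed an unknown map in dimension one, under smoothness assumptions, and Gyotoku (2026) relates the scalar problem to planar webs. In our problem the dimension is arbitrary and both the map and its domain are unknown, although they are tied to the family. We do not use these converse theorems.

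## 2. The model and the main results.

Let $\nu$ be a probability measure on $\mathbb R^p$ that is not carried by a hyperplane. Write $\psi(\theta)=\log\int e^{\theta\cdot x}\nu(dx)$, let $\Theta$ be the interior of $\{\psi<\infty\}$, and assume $0\in\Theta$. The exponential family consists of the laws $e^{\theta\cdot x-\psi(\theta)}\nu(dx)$, $\theta\in\Theta$.

We assume throughout that the family is *steep*. This means that $\psi'$ maps $\Theta$ onto the interior $\mathcal M$ of the convex hull of the support of $\nu$. Every regular family is steep (Barndorff-Nielsen, 1978). The inverse of $\psi'$ is denoted $\theta(\eta)$, and $V(\eta)=\psi''(\theta(\eta))$ is the covariance matrix. Both are real analytic on $\mathcal M$, and $\theta'=V^{-1}$.

Let $\bar X_n$ be the average of $n$ independent observations. A bootstrap step of size $n$ is the kernel

$$P_n(\eta,\mathcal R)=\Pr\{\bar X_n\in\mathcal R\cap\mathcal M;\eta\},\qquad\eta\in\mathcal M.$$

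Replicates on $\partial\mathcal M$ are thus discarded. They have probability zero when $\bar X_n$ has a Lebesgue density. The two-step bootstrap probability of a region $\mathcal R$ is

$$P_mP_n(\eta,\mathcal R)=\int_{\mathcal M}P_m(\eta,dx)\,P_n(x,\mathcal R).$$

A *Wishart law* is a probability law on a simple Euclidean Jordan algebra, with unit $\mathbf 1$, such that $E\exp\operatorname{tr}(\theta X)=\det(\mathbf 1-\theta)^{-\lambda}$ for some $\lambda>0$. The gamma laws and the real and complex matrix Wishart laws are examples. We call the family *normal–Wishart* if an invertible affine transformation carries $\nu$ to the product of a normal law and finitely many Wishart laws. Either kind of factor may be absent.

**Theorem 1.** *Let $m<n$ be positive integers such that $\bar X_m$ and $\bar X_{n-m}$ have Lebesgue densities, as is always the case when $\nu$ has one. Then $P_mP_n=P_nP_m$ if and only if the family is normal–Wishart.*

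**Corollary 1.** *Suppose that $\nu$ has a density and that the family is not normal–Wishart. In a multistep bootstrap of any length, interchanging two consecutive steps of different sizes changes the resulting kernel.*

The next theorem needs no density. It shows that the effect of the order exceeds the $O(N^{-3/2})$ error permitted in third-order asymptotics.

**Theorem 2.** *In a normal–Wishart family, $P_mP_n=P_nP_m$ for all $m,n$. In any other family, the following holds for almost every $\eta\in\mathcal M$. If $N\to\infty$ and $N/n_i\to\tau_i^2$, where $\tau_1,\tau_2$ are distinct positive numbers, then*

$$\liminf_{N\to\infty}\;N\sup_{\mathcal R}\bigl|P_{n_1}P_{n_2}(\eta,\mathcal R)-P_{n_2}P_{n_1}(\eta,\mathcal R)\bigr|>0,$$

*the supremum being taken over half-spaces.*

The size of the effect is governed by the quartic form

$$\Delta_\eta(\xi)=\psi^{(4)}(\xi,\xi,\xi,\xi)-\tfrac32\,\kappa\cdot V(\eta)^{-1}\kappa,\qquad\kappa=\psi^{(3)}(\xi,\xi,\cdot),\tag{2.1}$$

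where the derivatives are evaluated at $\theta(\eta)$. For $p=1$ we have $\Delta_\eta(1)=V^2V''-\frac12VV'^2$; see Table 1.

*Table 1. The order effect in some one-dimensional families*

| family | $V(\eta)$ | $\Delta_\eta(1)$ |
|---|---|---|
| normal | $1$ | $0$ |
| gamma | $\eta^2/\lambda$ | $0$ |
| Poisson | $\eta$ | $-\eta/2$ |
| Bernoulli | $\eta(1-\eta)$ | $-\eta(1-\eta)/2$ |
| inverse Gaussian | $\eta^3$ | $3\eta^7/2$ |

The normal family with both mean and variance unknown is not normal–Wishart. For the statistic $(X,X^2)$ at $N(0,1)$, the direction $\xi=(1,0)$ gives $\Delta=-3$.

Lattice families are easily settled for a single pair: if $m<n$ and $P_m\ne0$, the steps never commute. Otherwise $\bar X_m$ and $\bar X_n$ would have the same set of possible values in $\mathcal M$. This set would be mapped into itself by $x\mapsto u+(m/n)(x-u)$ for every possible value $u$ of $\bar X_{n-m}$, so it would have an accumulation point. We do not settle the single-pair question for nonlattice families in which $\bar X_m$ or $\bar X_{n-m}$ has no density.

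## 3. Seven lemmas and the derivation of the theorems.

The kernels are equivariant under affine transformations of the observations, and the vanishing of $\Delta$ is invariant. When working at a given $\eta$, we may therefore assume $V(\eta)=I$. Let $D_z$ denote differentiation with respect to the expectation parameter along a fixed vector $z$. Differentiating $\psi''(\theta)=V(\psi'(\theta))$ gives, at such a point,

$$D_zV=\psi^{(3)}(z,\cdot,\cdot),\qquad\xi\cdot(D_\xi^2V)\xi=\psi^{(4)}(\xi,\xi,\xi,\xi)-\kappa\cdot\kappa,\tag{3.1}$$

and hence

$$\Delta_\eta(\xi)=\xi\cdot(D_\xi^2V)\xi-\tfrac12\,\kappa\cdot\kappa.\tag{3.2}$$

**Lemma 1.** *In a normal–Wishart family, all the kernels $P_n$ commute.*

**Lemma 2.** *Fix $\eta$ and put $t_i=N/n_i$. Let $C_{12}(\xi)=\int e^{i\sqrt N\xi\cdot(y-\eta)}P_{n_1}P_{n_2}(\eta,dy)$, and define $C_{21}$ by reversing the steps. Then*

$$C_{12}(\xi)-C_{21}(\xi)=\frac{t_1t_2(t_1-t_2)}{12N}\,\Delta_\eta(\xi)\,e^{-(t_1+t_2)\,\xi\cdot V(\eta)\xi/2}+O(N^{-3/2}),$$

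*uniformly for bounded $\xi$ and for $t_1,t_2$ in compact subsets of $(0,\infty)$.*

**Lemma 3.** *If $\Delta_\eta(\xi)=0$ for all $\eta$ and $\xi$, the family is normal–Wishart.*

In Lemmas 4 to 7 we assume that $m<n$, that $\bar X_m$ and $\bar X_{n-m}$ have densities, and that $P_mP_n=P_nP_m$. Put $k=n-m$ and $q=m/n$. For $j=m,k,n$, let $g_j$ be the density of $\bar X_j$ under $\nu$. For $(x,s)\in\mathcal M^2$, define

$$u=\frac{ns-mx}{k},\qquad w=\frac{n\theta(x)-m\theta(s)}{k}.\tag{3.3}$$

Equivalently, $s=qx+(1-q)u$ and $\theta(x)=q\theta(s)+(1-q)w$. If $s$ is the average of $n$ observations and $x$ is that of the first $m$, then $u$ is the average of the others.

**Lemma 4.** *There are a positive analytic function $r$ on $\mathcal M$ and a measurable function $\omega\ge0$ on $\mathbb R^p$ such that $r(y)=\int e^{ky\cdot w}\omega(w)\,dw$, $g_m=rg_n$ almost everywhere on $\mathcal M$, and*

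$$g_m(x)\,e^{-n\psi(\theta(x))}\det V(x)\;g_k(u)=g_n(s)\,e^{-m\psi(\theta(s))}\,\omega(w)\tag{3.4}$$

*for almost every $(x,s)\in\mathcal M^2$.*

This says that $s$ and $w$ become independent when the law of $x$ is suitably reweighted. In a Wishart family, $\theta(x)=\mathbf 1-\lambda x^{-1}$, so $w$ is an affine function of $(mx)^{-1}-(ns)^{-1}$. The independence is then the Matsumoto–Yor property.

**Lemma 5.** *The densities $g_m,g_k,g_n$ have positive smooth versions on $\mathcal M$, and $\omega$ has a positive smooth version on $\Theta$. For every $(x,s)\in\mathcal M^2$,*

$$u\in\overline{\mathcal M}\iff w\in\overline\Theta.\tag{3.5}$$

Write $b=\log g_k$. A vector field $v$ is called *tangent* if $e\cdot v(u)=0$ for every $u\in\partial\mathcal M$ and every outer normal $e$ of the convex set $\overline{\mathcal M}$ at $u$.

**Lemma 6.** *Let $v(u)=Au+v_0$ be a tangent affine vector field such that $v\cdot b'$ is an affine function on $\mathcal M$. Then, for every $\eta\in\mathcal M$,*

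$$D_{v(\eta)}V(\eta)=AV(\eta)+V(\eta)A^{T}.\tag{3.6}$$

We call a family *irreducible* if it is not an affine image of the product of two families of lower dimension.

**Lemma 7.** *If the family is irreducible, then $\Delta$ vanishes identically.*

The lemmas are proved in Appendix A. We first deduce the results of Section 2.

*Proof of Theorem 1.* Sufficiency is Lemma 1. For necessity we use induction on $p$. The factors of a product family are steep, and they inherit the densities and the commutation by taking marginals. An irreducible family is normal–Wishart by Lemmas 7 and 3. ∎

*Proof of Corollary 1.* It suffices to cancel common steps at both ends of the chain and apply Theorem 1.

Suppose $P_lf=0$, where $f(\eta)$ is the difference of two multistep probabilities of one region. By completeness, $f$ vanishes on a set of positive Lebesgue measure. Since $f$ is analytic, it vanishes identically. This cancels a first step.

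Next suppose $\pi P_l=0$ for a finite signed measure $\pi$ on $\mathcal M$. The function $\int e^{l\{\theta(x)\cdot y-\psi(\theta(x))\}}\pi(dx)$ is analytic in $y\in\mathcal M$ and vanishes on a set of positive measure, hence on $\mathcal M$. Uniqueness of Laplace transforms gives $\pi=0$. This cancels a last step. ∎

*Proof of Theorem 2.* The first assertion is Lemma 1. In any other family, Lemma 3 and analyticity provide a $\xi$ with $\Delta_\eta(\xi)\ne0$ for almost every $\eta$. Choose a nonzero smooth function $h\ge0$ with compact support in $\mathbb R$, and put $f(z)=\int e^{itz}h(t)\,dt$.

Integrate Lemma 2, evaluated at $t\xi$, against $h(t)$. It follows that the integrals of $f(\sqrt N\,\xi\cdot(y-\eta))$ under the two kernels differ by $cN^{-1}+o(N^{-1})$, with $c\ne0$. By integration by parts, this difference is at most $\int|f'|$ times the supremum over half-spaces. ∎

## A. Proofs of the lemmas.

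### A.1 Proof of Lemma 1.

The kernels factor over products, so we consider one factor. The normal case was seen in Section 1. For the Wishart case we give Gelfand's classical argument, using standard facts from Faraut and Korányi (1994, Chapters II, III and VII).

Here $\mathcal M$ is a symmetric cone, and $n\bar X_n$ belongs to the Wishart family with shape $n\lambda$. Either $\bar X_n$ lies on $\partial\mathcal M$, so that $P_n=0$, or it has the density

$$f_n(\eta,x)=c_n(\det x/\det\eta)^{n\lambda}\exp\{-n\lambda\operatorname{tr}(\eta^{-1}x)\}$$

with respect to the invariant measure $d^*x$. Let $Q(z)$, $z\in\mathcal M$, be the quadratic representation; for matrices, $Q(z)x=zxz$. The measure $d^*x$ is preserved by $Q(z)$ and by inversion, and

$$f_n(Q(z)\eta,Q(z)x)=f_n(\eta,x)=f_n(x^{-1},\eta^{-1}).$$

Hence $f(\eta,y)=\int f_m(\eta,x)f_n(x,y)\,d^*x$ is also invariant under $Q(z)$.

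The element $z=Q(\eta^{-1/2})\{Q(\eta^{1/2})y^{-1}\}^{1/2}$ satisfies $Q(z)\eta=y^{-1}$. Taking inverses gives $Q(z)y=\eta^{-1}$. Therefore

$$f(\eta,y)=f(y^{-1},\eta^{-1})=\int f_m(y^{-1},x^{-1})f_n(x^{-1},\eta^{-1})\,d^*x=\int f_n(\eta,x)f_m(x,y)\,d^*x.\qquad∎$$

### A.2 Proof of Lemma 2.

Assume $V(\eta)=I$. Put $\epsilon=N^{-1/2}$, $\zeta=i\xi$ and $Z=(Y^*-\eta)/\epsilon$. Let $K_j(x)$ be $\psi^{(j)}(\zeta,\ldots,\zeta)$ evaluated at $\theta(x)$, and write $K_j=K_j(\eta)$. Let $H$ be the Hessian of $K_2(x)$ at $\eta$. In this proof $\kappa=\psi^{(3)}(\zeta,\zeta,\cdot)$, and all products are complex bilinear. By (3.1), the gradient of $K_2(x)$ at $\eta$ is $\kappa$, and $\zeta\cdot H\zeta=K_4-\kappa\cdot\kappa$.

Every exponential moment of $Z$ is bounded as $N\to\infty$. Thus the event $|Z|>\log N$ contributes less than any power of $\epsilon$, even after multiplication by a polynomial in $Z$. On its complement, the probability that the second step leaves $\mathcal M$ is exponentially small, and

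$$E\{e^{\zeta\cdot(Y^{**}-Y^*)/\epsilon}\mid Y^*\}=\exp\Bigl\{\frac{t_2}2K_2(Y^*)+\frac{\epsilon t_2^2}6K_3(Y^*)+\frac{\epsilon^2t_2^3}{24}K_4(Y^*)+O(\epsilon^3)\Bigr\}.$$

Put $L(t)=tK_2/2+\epsilon t^2K_3/6+\epsilon^2t^3K_4/24$. Taylor expansion at $\eta$, with remainder $O(\epsilon^3(1+|Z|)^6)$, gives

$$C_{12}=e^{L(t_2)}E\bigl[e^{\zeta\cdot Z}\{1+\epsilon R_1+\epsilon^2(R_2+\tfrac12R_1^2)\}\bigr]+O(\epsilon^3),$$

where

$$R_1=\tfrac12t_2\,\kappa\cdot Z,\qquad R_2=\tfrac14t_2\,Z\cdot HZ+\tfrac16t_2^2\,\psi^{(4)}(\zeta,\zeta,\zeta,Z).$$

We have $\log Ee^{\zeta\cdot Z}=L(t_1)+O(\epsilon^3)$. Differentiating this cumulant function shows that, under the normalized complex weight $e^{\zeta\cdot Z}$, the vector $Z$ has mean $t_1\zeta+\frac12\epsilon t_1^2\kappa+O(\epsilon^2)$ and covariance $t_1I+O(\epsilon)$. Consequently

$$\begin{aligned}\log C_{12}={}&L(t_1)+L(t_2)+\tfrac12\epsilon t_1t_2K_3+\tfrac14\epsilon^2t_1t_2\operatorname{tr}H\\&+\tfrac14\epsilon^2t_1^2t_2(\kappa\cdot\kappa+\zeta\cdot H\zeta)+\epsilon^2t_1t_2^2\bigl(\tfrac16K_4+\tfrac18\kappa\cdot\kappa\bigr)+O(\epsilon^3).\end{aligned}$$

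Since $\Delta_\eta(i\xi)=\Delta_\eta(\xi)$, the two explicit terms on the second line add up to

$$\tfrac14\epsilon^2t_1t_2(t_1+t_2)K_4-\tfrac1{12}\epsilon^2t_1t_2^2\,\Delta_\eta(\xi).$$

Only the last term fails to be symmetric in $t_1,t_2$. Exponentiating and subtracting proves the lemma. ∎

### A.3 Proof of Lemma 3.

At $\theta=0$, define an inner product and a commutative multiplication by

$$\langle x,y\rangle=\psi''(x,y),\qquad\langle xy,z\rangle=\tfrac12\psi^{(3)}(x,y,z).$$

The operators $L_x:y\mapsto xy$ are self-adjoint. The polarized form of $\Delta=0$ is eq. (3) of Hildebrand (2014). His Lemmas 3.3 and 3.6 apply to any $C^5$ solution of that equation with nondegenerate Hessian. After changing the sign of his product, they state that the multiplication above is a Jordan product and that, near $0$,

$$\psi(\theta)=\text{an affine function}+\sum_{j\ge2}\frac1j\langle\theta,\theta^{j-1}\rangle.\tag{A.1}$$

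This algebra need not have a unit. Let $J_0=\{x:L_x=0\}$ and $J=J_0^\perp$. All products lie in $J$, because $\langle xy,z\rangle=\langle x,yz\rangle$.

Suppose that $x\in J$ and $x^2=0$. The identity $2L_x^3=3L_xL_{x^2}-L_{x^3}$, valid in Jordan algebras, gives $L_x^3=0$. Self-adjointness gives $L_x=0$, so $x=0$. Thus $J$ has no nonzero nilpotent element. It is therefore semisimple, and it has a unit unless it is zero (Schafer, 1966, Chapter IV).

So $J$ is a Euclidean Jordan algebra. It is an orthogonal sum of simple ideals $J_i$, and on each of them $\langle x,y\rangle=\lambda_i\operatorname{tr}(xy)$ for some $\lambda_i>0$ (Faraut and Korányi, 1994, Section III.4). Writing $\theta=\theta_0+\sum_{i\ge1}\theta_i$ accordingly, we sum (A.1) to obtain

$$\psi(\theta)=\text{a linear function}+\tfrac12\langle\theta_0,\theta_0\rangle-\sum_{i\ge1}\lambda_i\log\det(\mathbf 1_i-\theta_i).$$

This identifies the family as normal–Wishart. ∎

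### A.4 Proof of Lemma 4.

For $x,y\in\mathcal M$, put $\ell(x,y)=\theta(x)\cdot y-\psi(\theta(x))$. Note that $\ell(x,y)\le\ell(y,y)$. The densities of $P_mP_n(\eta,\cdot)$ and $P_nP_m(\eta,\cdot)$ are $g_nF_1$ and $g_mF_2$, where

$$F_1(\eta,y)=E_\eta\,e^{n\ell(\bar X_m,y)},\qquad F_2(\eta,y)=E_\eta\,e^{m\ell(\bar X_n,y)}.$$

As functions of $y$, these are Laplace transforms that are finite on $\mathcal M$. Hence they are positive and analytic there.

For each $\eta$, commutation gives $F_1/F_2=g_m/g_n$ almost everywhere on $\{g_n>0\}$. Analytic functions that agree on a set of positive measure coincide. So $F_1/F_2$ is a function $r(y)$ that does not depend on $\eta$, and $g_m=rg_n$ almost everywhere.

Now let $\bar X_m$ be the average of the first $m$ of the $n$ observations. For fixed $y$, the bounded variable $e^{n\ell(\bar X_m,y)}-r(y)e^{m\ell(\bar X_n,y)}$ has expectation zero for every $\eta$. Since $\bar X_n$ is complete and sufficient, its conditional expectation given $\bar X_n$ is zero. Put

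$$W=w(\bar X_m,\bar X_n),\qquad\Lambda=\exp\{m\psi(\theta(\bar X_n))-n\psi(\theta(\bar X_m))\}.$$

Dividing the conditional identity by $e^{m\ell(\bar X_n,y)}$, we obtain under $\nu$

$$E\bigl[\Lambda e^{ky\cdot W};\bar X_n\in B\bigr]=r(y)\Pr(\bar X_n\in B)$$

for all $y\in\mathcal M$ and all Borel sets $B$.

By uniqueness of Laplace transforms, the $\Lambda$-weighted law of $(W,\bar X_n)$ is a product measure $\rho(dw)\,g_n(s)\,ds$, with $\int e^{ky\cdot w}\rho(dw)=r(y)$. The map $(x,s)\mapsto(w,s)$ is a diffeomorphism onto its image, with Jacobian $(n/k)^p/\det V(x)$. The density of $(\bar X_m,\bar X_n)$ is $(n/k)^pg_m(x)g_k(u)$. Hence $\rho$ has a density $\omega$, and changing variables gives (3.4). ∎

### A.5 Proof of Lemma 5.

*Positivity.* Take the version

$$g_n(s)=q^{-p}\int g_m\bigl(\{s-(1-q)u\}/q\bigr)\,g_k(u)\,du.\tag{A.2}$$

It is lower semicontinuous, since truncating $g_m$ exhibits it as an increasing limit of continuous functions. Redefine $g_m$ on a null set so that $g_m=rg_n$ everywhere on $\mathcal M$. This does not affect (A.2).

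Let $O$ be the nonempty open subset of $\mathcal M$ on which $g_m$ and $g_n$ are positive, and let $T$ be the support of $\bar X_k$. By (A.2) and convexity of $\mathcal M$,

$$qO+(1-q)T\subset O.\tag{A.3}$$

Fix $u_0\in T\cap\mathcal M$. Along $s=qx+(1-q)u_0$, the derivative of $kw$ with respect to $x$ is

$$nV(x)^{-1}-mq\,V(s)^{-1}.\tag{A.4}$$

Its determinant is analytic in $x\in\mathcal M$, and it is nonzero at $x=u_0$. It is therefore nonzero at some $x_0\in O$. The corresponding $s_0$ belongs to $O$ by (A.3), and $(u,w)$ are local coordinates near $(x_0,s_0)$.

On a product of small balls in these coordinates, (3.4) gives

$$1\{g_k(u)>0\}=1\{\omega(w)>0\}\quad\text{almost everywhere}.$$

By Fubini's theorem, both sides are almost everywhere constant. The constant is 1 because $u_0\in T$. Thus the nonempty set $T\cap\mathcal M$ is both open and closed in $\mathcal M$, and $g_k>0$ almost everywhere on $\mathcal M$. Iterating (A.3) gives $q^jO+(1-q^j)\mathcal M\subset O$ for all $j$, so $O=\mathcal M$.

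*Smoothness.* At a diagonal point $x=s=\eta$, we have $u=\eta$, $w=\theta(\eta)$, and

$$k\,du=n\,ds-m\,dx,\qquad k\,dw=V(\eta)^{-1}(n\,dx-m\,ds).$$

Since $0<m<n$, any two of the four maps $x,s,u,w$ form local coordinates. By (3.4), $\omega>0$ almost everywhere near $\theta(\eta)$. Taking logarithms, we obtain

$$a(x)+b(u)=c(s)+d(w)\tag{A.5}$$

almost everywhere near the diagonal, where

$$a=\log g_m-n\psi\circ\theta+\log\det V,\qquad b=\log g_k,\qquad c=\log g_n-m\psi\circ\theta,\qquad d=\log\omega.$$

The functions $a,c$ are locally integrable, because $g_m,g_n$ are integrable and locally bounded away from zero. Fubini's theorem in the coordinates $(u,w)$ then shows that $b,d$ are locally integrable too.

We now use the familiar device of smoothing a functional equation by integration; see Járai (2005). Write (A.5) as $\sum_{i=1}^4f_i\circ\pi_i=0$. Take a smooth $\chi\ge0$ that is positive at $(\eta,\eta)$ and has small compact support. The image of $\chi\,dx\,ds$ under $(\pi_i,\pi_j)$ has a smooth, compactly supported density $\chi_{ij}$, whose first marginal we call $\chi_i$. Multiplying the equation by $\chi$ and projecting by $\pi_i$ gives

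$$f_i(z)\chi_i(z)=-\sum_{j\ne i}\int f_j(z')\chi_{ij}(z,z')\,dz'\quad\text{almost everywhere}.$$

The right side is smooth, and $\chi_i>0$ near $\pi_i(\eta,\eta)$. Since $\eta$ is arbitrary, $a,b,c$ have smooth versions on $\mathcal M$, and $d$ has one on $\Theta$. With these versions, (A.5) holds everywhere near the diagonal.

*Supports.* The product measure $\rho(dw)\,g_n(s)\,ds$ is carried by pairs with $q\theta(s)+(1-q)w\in\Theta$. Since $g_n>0$ on $\mathcal M$, every $w$ in the support of $\rho$ satisfies $q\overline\Theta+(1-q)w\subset\overline\Theta$. Iteration gives $w\in\overline\Theta$. Thus $\omega=0$ almost everywhere outside $\Theta$.

By (3.4), the open subsets $\{u\in\mathcal M\}$ and $\{w\in\Theta\}$ of $\mathcal M^2$ now differ by a null set. They therefore have the same closure in $\mathcal M^2$. Since $u$ and $w$ are submersions, this is (3.5). ∎

### A.6 Proof of Lemma 6.

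Let $G_t$ be the flow of $v$. It consists of affine maps with linear parts $e^{tA}$. Let $\hat z$ denote the nearest point of $\overline{\mathcal M}$ to $z$. Along a trajectory, tangency gives

$$\frac d{dt}\,\tfrac12|z-\hat z|^2=(z-\hat z)\cdot v(z)=(z-\hat z)\cdot A(z-\hat z).$$

Gronwall's inequality, applied in both time directions, shows that $G_t$ maps $\overline{\mathcal M}$ onto itself. So it also maps $\mathcal M$ onto itself. Moreover,

$$b(G_tu)-b(u)=\int_0^t(v\cdot b')(G_{t'}u)\,dt'$$

is affine in $u$.

Under $\eta$, the density of $\bar X_k$ is proportional to $e^{b(u)+k\theta(\eta)\cdot u}$ on $\mathcal M$. The density of $G_t\bar X_k$ therefore has the same form. Its natural parameter depends continuously on $t$, so it lies in $\Theta$ for small $t$. Comparing means and covariances gives

$$V(G_t\eta)=e^{tA}V(\eta)e^{tA^T}.$$

Differentiation at $t=0$ gives (3.6). ∎

### A.7 Proof of Lemma 7.

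We first derive three identities. Move $(x,s)$ so that $\theta(x)$ has velocity $m\xi$ and $\theta(s)$ has velocity $n\xi$. Then $w$ stays fixed, while $ku$ has velocity $\{n^2V(s)-m^2V(x)\}\xi$. Since $\xi$ is arbitrary, (A.5) gives, near the diagonal,

$$\{n^2V(s)-m^2V(x)\}\,b'(u)=\alpha(s)-\beta(x),\tag{A.6}$$

where $\alpha=knVc'$ and $\beta=kmVa'$.

Apply the same motion when $x\in\mathcal M$, $u\in\partial\mathcal M$ and $s=qx+(1-q)u$. By (3.5), $u$ remains in $\overline{\mathcal M}$ in both time directions. Its velocity is therefore orthogonal to every outer normal $e$ at $u$. This gives

$$V\bigl(qx+(1-q)u\bigr)\,e=q^2\,V(x)\,e\qquad\text{for all }x\in\mathcal M.\tag{A.7}$$

Finally, differentiating (A.5) once in $x$ and once in $s$ gives, near the diagonal,

$$V(x)\,b''(u)\,V(s)=d''(w).\tag{A.8}$$

*The matrix $b''(u)$ is invertible or zero.* Fix $u\in\mathcal M$, take coordinates with $V(u)=I$, and let $E$ be the kernel of $b''(u)$. The left side of (A.8) is symmetric. Comparing its kernel with that of its transpose, we find

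$$V(x)^{-1}E=V\bigl(u+q(x-u)\bigr)^{-1}E$$

for $x$ near $u$. Iterating and passing to the limit gives $V(x)^{-1}E=E$. By analyticity, $V$ is block diagonal for $E\oplus E^\perp$ throughout $\mathcal M$. Hence $\psi$ is a sum of functions of the two blocks near $0$, and $\nu$ is a product measure. Irreducibility forces $E=\{0\}$ or $E=\mathbb R^p$.

There are thus two cases. Both occur; the second does so for exponential observations with $n=m+1$.

*Case 1: $b''$ is invertible somewhere.* Substitute $s=u+mz$ and $x=u+nz$ in (A.6). This is consistent with (3.3) for every small vector $z$. Differentiating $j$ times in $z$ at $0$ gives

$$(n^2m^j-m^2n^j)\,V^{(j)}(u)\,b'(u)=m^j\alpha^{(j)}(u)-n^j\beta^{(j)}(u),\qquad u\in\mathcal M.\tag{A.9}$$

Here both sides are $j$-linear in the directions of differentiation, and the matrix values of $V^{(j)}$ act on $b'$.

For $j=2$ the left side vanishes. Hence $m^2\alpha^{(j)}=n^2\beta^{(j)}$ for all $j\ge2$. Substituting this into (A.9) and cancelling $m^2(m^{j-2}-n^{j-2})$, we obtain

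$$n^2V^{(3)}b'=\alpha^{(3)},\qquad n^2V^{(4)}b'=\alpha^{(4)}.$$

Differentiate the first equation and subtract the second. The result is $V^{(3)}b''=0$. So $V^{(3)}$ vanishes on an open set, and by analyticity $V$ is a polynomial of degree at most two. It also follows that $\alpha^{(3)}=\beta^{(3)}=0$ on $\mathcal M$.

Fix $\eta$, take coordinates with $V(\eta)=I$, and fix $\xi$. The field $v(u)=(D_\xi V(u))\xi$ is affine, with linear part $Az=(D_zD_\xi V)\xi$. By (A.9) with $j=1$, the function $v\cdot b'$ is affine. To check tangency, differentiate (A.7) in $x$ along $\xi$. Since $D_\xi V$ is affine, this gives

$$0=\{nD_\xi V(s)-mD_\xi V(x)\}\,e=k\,(D_\xi V(u))\,e.$$

Thus $v$ is tangent, and Lemma 6 applies. By (3.1), $v(\eta)=\kappa$. Multiplying (3.6) by $\xi$ on both sides gives

$$\kappa\cdot\kappa=2\,\xi\cdot(D_\xi^2V)\xi.$$

By (3.2), $\Delta_\eta(\xi)=0$.

*Case 2: $b''$ vanishes identically.* We first show that $\mathcal M$ is a cone. For some vector $\theta_*$, the density $g_k$ is proportional to $e^{-k\theta_*\cdot u}$ on $\mathcal M$. So

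$$e^{k\psi(\theta)}=\text{const}\cdot\int_{\mathcal M}e^{k(\theta-\theta_*)\cdot u}\,du.$$

A log-concave function with finite positive integral decays exponentially, so all its positive powers are integrable. Hence $K=\Theta-\theta_*$ is an open convex cone.

By (A.8) on the diagonal, $d$ is affine on $\Theta$. Since $\int_\Theta e^{ky\cdot w+d(w)}dw=r(y)$ is finite, $\Theta$ contains no line. Therefore $\overline K\cap(-\overline K)=\{0\}$.

Define a diffeomorphism $\sigma$ of $\mathcal M$ onto itself by

$$\theta(\sigma(x))-\theta_*=q^{-1}\{\theta(x)-\theta_*\}.$$

The pair $(x,\sigma(x))$ has $w=\theta_*\in\overline\Theta$, so its $u$ lies in $\overline{\mathcal M}$ by (3.5). The pairs $(x+z,\sigma(x)+qz)$ have the same $u$. By (3.5) again, they satisfy $w-\theta_*\in\overline K$ for all small $z$. The derivative of $w$ at $z=0$ in any direction then lies in $\overline K\cap(-\overline K)$, and so it vanishes.

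By (A.4), this means that $V(\sigma(x))=q^2V(x)$. Consequently

$$\sigma'(x)=q^{-1}V(\sigma(x))V(x)^{-1}=qI.$$

Translate the observations so that $\sigma(x)=qx$. Then $q\mathcal M=\mathcal M$, and convexity shows that $\mathcal M$ is a cone with vertex $0$.

Let $e$ be an outer normal at $u\in\partial\mathcal M$. Then $e\cdot u=0$, and $e$ is also an outer normal at $tu$ for every $t\ge0$. Replace $u$ by $tu$ in (A.7) and differentiate at $t=0$. Since $q\mathcal M=\mathcal M$, we obtain

$$(D_uV(\eta))\,e=0\qquad\text{for all }\eta\in\mathcal M.\tag{A.10}$$

Because $b'$ is constant, Lemma 6 applies to every tangent linear field. Fix $\eta$, take linear coordinates with $V(\eta)=I$, and fix $\xi$. The field $v(u)=u$ is tangent, so $D_\eta V(\eta)=2I$. By (A.10), the field

$$Au=(D_uV(\eta))\,\xi$$

is also tangent. We have $A\eta=2\xi$. By (3.1), $A$ is the symmetric matrix $D_\xi V(\eta)$, and $A\xi=\kappa$.

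Lemma 6 gives $D_{Ax}V(x)=AV(x)+V(x)A$ for all $x\in\mathcal M$. Differentiating at $x=\eta$ along $\xi$, we find

$$D_\kappa V+2D_\xi^2V=2A^2.$$

Multiplying by $\xi$ on both sides gives

$$\kappa\cdot\kappa+2\,\xi\cdot(D_\xi^2V)\xi=2\,\kappa\cdot\kappa.$$

By (3.2), $\Delta_\eta(\xi)=0$ in this case too. ∎
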